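\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{itemsep=0pt,parsep=2pt,topsep=2pt}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\F{\mathcal{F}}
\def\M{\mathcal{M}}
\def\S{\mathcal{S}}
\def\T{\mathcal{T}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}

\title{Average-Reward Reinforcement Learning for Multichain MDPs:\\
A Short, Self-Contained Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Heidt recently proposed an asynchronous reinforcement learning algorithm for average-reward multichain Markov decision processes. They proved that, almost surely, its gain estimates converge to the optimal gain and its policies are eventually gain-optimal. We give a simpler proof of this result in its full generality. The original proof invokes convergence theorems for RVI Q-learning and for total-reward Q-learning; ours invokes neither. For the first learner, we divide the iterates by their running maximum and look backward in time. Stability and convergence then both follow from one fact: a solution of the limiting differential equation that is bounded in the past is an equilibrium. For the second learner, we squeeze the optimal gain between the upper and lower limits of the iterates. This one comparison proves convergence, identifies the limit, and shows that the resulting policies are optimal.
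\end{abstract}

\section{Introduction}

In a multichain Markov decision process (MDP), the best achievable long-run average reward $g^*(s)$ can vary with the initial state $s$. A reinforcement learning (RL) method must therefore learn both how to act inside each communicating region and in which region to settle.

The classical theory separates these two questions. Bather's decomposition \cite{Bat73} splits the state space into communicating classes and transient states. Schweitzer \cite{Sch84} and Ohno \cite{Ohn88} solve each class separately and then solve an aggregated optimal stopping problem (OSP), in which stopping at a class pays its optimal gain. The same reduction appears in probabilistic verification, in terms of maximal end components \cite{ACD17}.

Yu and Heidt \cite{YuH26} turned this scheme into an essentially model-free method, which they call the \emph{base algorithm}. It runs relative value iteration (RVI) Q-learning \cite{ABB01} on the classes and, concurrently, total-reward Q-learning on the OSP. Their main result \cite[Thms.~3.1 and~3.2]{YuH26} says that almost surely (a.s.) the gain estimates converge to $g^*$ and all but finitely many of the policies produced are gain-optimal.

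Their proof has two layers. The first is the convergence of asynchronous RVI Q-learning in communicating MDPs, quoted from Yu, Wan, and Sutton \cite[Thm.~3.1]{YWS25} (see also \cite{WYS24}). This is the deepest ingredient. It rests on an asynchronous Borkar--Meyn stability theorem, proved with stopped auxiliary processes \cite{YWS26}, and on global asymptotic stability for two ordinary differential equations (ODEs), building on \cite{BoS97}. The second layer \cite[Lems.~7.2--7.6]{YuH26} shows that all OSP policies terminate, applies contraction-based Q-learning theorems from \cite{BeT96}, and identifies the OSP value through the multichain optimality equations. It then matches the absorption probabilities of the original and aggregated chains by a time change. We know of no other proof. The recent analyses of RVI Q-learning in \cite{BrC24,KCSB26a,KCSB26b} concern synchronous updates, for which the normalizing term only shifts all components equally, so they do not cover this setting.

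We replace both layers by direct arguments.
\begin{itemize}
\item \emph{Within a class, look backward.} After division by the running maximum of their norms, all past iterates lie in the unit ball. Each limit point is thus the endpoint of a bounded ODE solution on $(-\infty,0]$. A short estimate in the span seminorm shows that such a solution is an equilibrium. This gives stability and convergence together, with no ODE stability theory and no Gronwall estimate.
\item \emph{Between classes, compare.} The lower and upper limits of the OSP iterates are a supersolution and a subsolution of the OSP equation. A supersolution dominates the gain of every policy, and a subsolution is dominated by the gain of its own greedy policy. Both theorems follow, with no use of contractions, multichain optimality equations, or absorption probabilities.
\end{itemize}
The two replacements are independent. A reader who grants the RVI Q-learning theorem, as \cite{YuH26} does, can skip Section~\ref{sec:phase2}. Apart from elementary analysis, we use only the textbook facts stated in Section~\ref{sec:prel}.

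Several ingredients have earlier sources. The ODE at infinite scale is due to Borkar and Meyn \cite{BoM00}. Monotone or running-maximum scalings occur in \cite{Tsi94,LaB17,RRK23,MCLZ26}, and the Arzel\`a--Ascoli passage to an ODE is standard \cite{KuY03,LCZ25}. Lemma~\ref{lem:clock} is essentially Borkar's \cite{Bor98}, with the clock used in \cite{YWS26}. The separate treatment of motion along constant vectors comes from \cite{ABB01,YWS25}. Our span estimate is a backward-time relative of Ishikawa's asymptotic regularity theorem \cite{Ish76}, and bounding gains by superharmonic functions is classical \cite[Chap.~9]{Put94}. The two overall strategies are borrowed from partial differential equations: rescaling followed by a Liouville theorem \cite{GiS81}, and comparison of upper and lower limits \cite{BaS91}. The contribution here is the short proof obtained by combining them.

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:alg} describes the algorithm and states the two theorems, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conc} comments on the scope of the argument.

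\section{Preliminaries}\label{sec:prel}

\subsection{MDPs: basic facts and notation}

Let $\M=(\S,\A,p,r)$ be a finite MDP with action sets $\A(s)$. Unless stated otherwise, policies are stationary and nonrandomized. Vector inequalities are componentwise, $\1$ is the all-ones vector, $\|\cdot\|$ is the maximum norm, and $\spn(x):=\max_i x(i)-\min_i x(i)$.

A policy $\pi$ has a transition matrix $P_\pi$ and a reward vector $r_\pi$. Let $P^*_\pi$ be the Ces\`aro limit of the powers of $P_\pi$. Its rows are probability vectors supported on the recurrent states, and $P^*_\pi P_\pi=P^*_\pi$. The \emph{gain} of $\pi$ is $g_\pi=P^*_\pi r_\pi=P^*_\pi g_\pi$. Consequently, for $V\in\R^\S$,
\begin{equation}\label{eq:harm}
V\ge P_\pi V\ \text{ and }\ V\ge g_\pi\text{ on the recurrent states of }\pi
\quad\Longrightarrow\quad V\ge P^*_\pi V\ge P^*_\pi g_\pi=g_\pi .
\end{equation}
The same holds with all inequalities reversed.

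The \emph{optimal gain} is $g^*(s):=\max_\pi g_\pi(s)$. Some policy attains it at all states and is called \emph{gain-optimal}; randomized or history-dependent policies do no better \cite[Chap.~9]{Put94}. An MDP is \emph{communicating} if every state can be reached from every other with positive probability under some policy. In that case $g^*$ is constant.

For a finite total-reward MDP in which the sum of the absolute rewards along a trajectory is uniformly bounded, the optimal value function satisfies the Bellman equation \cite[Sec.~7.1]{Put94}. This follows by conditioning on the first step. We need no uniqueness statement for that equation.

\subsection{The RL setting}

The random reward at $(s,a)$ has mean $r(s,a)$ and finite variance. Each learner is non-anticipatory in the usual sense. That is, there is a filtration $\{\F_t\}$ for which its iterate, selected components, and stepsizes at time $t$ are $\F_t$-measurable. The successor and reward $(S^{sa}_{t+1},R^{sa}_{t+1})$ observed at a selected pair are $\F_{t+1}$-measurable and, given $\F_t$, have the law prescribed by $\M$. No independence between pairs or between learners is assumed.

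Our only probabilistic tool is the following.
\begin{itemize}
\item[(M)] Let $\xi_{t+1}$ be $\F_{t+1}$-measurable, with $\E[\xi_{t+1}\mid\F_t]=0$ and $\E[\xi_{t+1}^2\mid\F_t]$ bounded by a constant. If $\theta_t$ is $\F_t$-measurable and $\sum_t\theta_t^2<\infty$ a.s., then $\sum_t\theta_t\xi_{t+1}$ converges a.s.
\end{itemize}
Indeed, for each integer $n$, keeping only the terms with $\sum_{k\le t}\theta_k^2\le n$ gives an $L^2$-bounded martingale.

\section{Base algorithm}\label{sec:alg}

We restate Algorithm~1 of \cite{YuH26}, indexing each class by the set $C$ itself.

\subsection{The four phases}

\paragraph{Phase 1: Bather's decomposition.}
Start from $\S_0=\S$. At level $\ell$, retain at the states of $\S_\ell$ only the actions whose successors all lie in $\S_\ell$. The \emph{classes} of level $\ell$ are the closed communicating classes for the retained actions. Removing them and a set $\T_\ell$ of transient states leaves $\S_{\ell+1}$, and the construction ends when nothing is left. Of the definition of $\T_\ell$ we need only one consequence: a policy that keeps the process in $\S_\ell$ from a state of $\T_\ell$ reaches a class of level $\ell$ with positive probability.

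Let $\C$ be the set of all classes and $\T:=\bigcup_\ell\T_\ell$. A pair $(s,a)$ with $s\in C\in\C$ is \emph{class-preserving} if all its successors lie in $C$. These pairs form a communicating sub-MDP $\M_C$, whose optimal gain we denote by $r^*_C$. Let $\cE$ be the set of all other feasible pairs, namely the exit pairs of the classes and the pairs at states of $\T$.

\paragraph{Phase 2: RVI Q-learning.}
Each class $C$ has its own learner; we suppress $C$ in its notation. Let $I$ be the set of pairs of $\M_C$, and put $v_x(s):=\max_{a:(s,a)\in I}x(s,a)$ for $x\in\R^I$. At time $t$ the learner selects a nonempty set $Y_t\subset I$. Let $\nu(t,i)$ be the number of times $k<t$ with $i\in Y_k$. Given deterministic stepsizes $\alpha_n>0$, put $\beta_t(i):=\alpha_{\nu(t,i)}$ if $i\in Y_t$, and $\beta_t(i):=0$ otherwise. For $i=(s,a)$, the update is
\begin{equation}\label{eq:rvi}
Q_{t+1}(i)=Q_t(i)+\beta_t(i)\bigl(R^{sa}_{t+1}-f(Q_t)+v_{Q_t}(S^{sa}_{t+1})-Q_t(i)\bigr).
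\end{equation}
The outputs are the estimate $r_{C,t}:=f(Q_t)$ and a policy $\pi_{C,t}$ of $\M_C$ that is greedy for $Q_t$.

\begin{assumption}[Phase 2 conditions]\label{as:2}
Each learner satisfies the following.
\begin{itemize}
\item[\rm(i)] The function $f:\R^I\to\R$ is Lipschitz, and $f_\infty(x):=\lim_{c\to\infty}f(cx)/c$ exists for all $x$. The real functions $y\mapsto f(x+y\1)$, $x\in\R^I$, and $y\mapsto f_\infty(y\1)$ are strictly increasing.
\item[\rm(ii)] The sequence $\{\alpha_n\}$ is eventually nonincreasing, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n^2<\infty$. For each $\kappa\in(0,1)$,
\[
\sup_n\frac{\alpha_{\lfloor\kappa n\rfloor}}{\alpha_n}<\infty,
\qquad
\frac{\sum_{k\le\lfloor\kappa n\rfloor}\alpha_k}{\sum_{k\le n}\alpha_k}\to1 .
\]
\item[\rm(iii)] For some $\eta>0$ and all $i$, $\liminf_t\nu(t,i)/t\ge\eta$ a.s. For each $\delta>0$ and all $i,j$, the ratio $D_\delta(t,i)/D_\delta(t,j)$ has a limit a.s.\ as $t\to\infty$, where
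\[
D_\delta(t,i):=\sum_{k=\nu(t,i)}^{\nu(N(t,\delta),i)}\alpha_k,
\qquad
N(t,\delta):=\min\Bigl\{m>t:\sum_{k=t}^m\alpha_k\ge\delta\Bigr\}.
\]
\end{itemize}
\end{assumption}

\paragraph{Phase 3: aggregated OSP.}
Let $\phi$ collapse each class to one state and fix the states of $\T$. The OSP $\bar\M$ has the states $\phi(\S)$ and a reward-free terminal state. Its nonterminal state--action pairs are indexed by $J:=\C\cup\cE$.
\begin{itemize}
\item The index $C\in\C$ is available at $\phi(C)$. It means ``stop'': it pays $r^*_C$ and terminates.
\item The index $(s,a)\in\cE$ is available at $\phi(s)$. It pays $0$ and leads to $\phi(s')$, where $s'\sim p(\cdot\mid s,a)$.
\end{itemize}
For $X\in\R^J$ and $s\in\S$, let $V_X(s)$ be the maximum of $X$ over the indices available at $\phi(s)$. Thus $V_X$ is constant on each class. The Bellman operator $F$ of $\bar\M$ is
\begin{equation}\label{eq:F}
(FX)(C):=r^*_C,\qquad (FX)(s,a):=\sum_{s'}p(s'\mid s,a)V_X(s').
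\end{equation}
It is monotone and continuous. A trajectory of $\bar\M$ collects at most one nonzero reward, so the optimal action-value function $\bar Q^*$ of $\bar\M$ satisfies $\bar Q^*=F\bar Q^*$.

Concurrently with Phase~2, the algorithm performs the updates
\begin{equation}\label{eq:osp}
\bar Q_{t+1}(j)=(1-\bar\alpha_t(j))\,\bar Q_t(j)+\bar\alpha_t(j)\cdot
\begin{cases}
r_{C,t},& j=C\in\C,\\
V_{\bar Q_t}(S^{sa}_{t+1}),& j=(s,a)\in\cE.
\end{cases}
\end{equation}
The possibly random stepsize $\bar\alpha_t(j)\ge0$ is zero when $j$ is not selected. The outputs are the gain estimate $g_t:=V_{\bar Q_t}$ and a policy $\bar\pi_t$ of $\bar\M$ that is greedy for $\bar Q_t$.

\begin{assumption}[Phase 3 conditions]\label{as:3}
For all $j\in J$, $\sum_t\bar\alpha_t(j)=\infty$ and $\sum_t\bar\alpha_t(j)^2<\infty$ a.s.
\end{assumption}

\paragraph{Phase 4: a policy for the original MDP.}
A \emph{lift} of a policy $\bar\pi$ of $\bar\M$ is a policy of $\M$ of the following form.
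\begin{itemize}
\item On $\T$, it takes the actions chosen by $\bar\pi$.
\item On a class $C$ where $\bar\pi$ stops, it follows a policy of $\M_C$.
\item On a class $C$ where $\bar\pi$ chooses an exit pair $(s^*,a^*)$, it takes $a^*$ at $s^*$. Elsewhere in $C$ it follows a policy of $\M_C$ that reaches $s^*$ a.s.\ from every state of $C$.
\end{itemize}
Such reaching policies exist: choose the first action of a shortest path to $s^*$ in the transition graph of $\M_C$. We call a lift \emph{good} if its policy on each stopping class $C$ is gain-optimal for $\M_C$. Every $\bar\pi$ has a good lift.

The output $\pi_t$ is any lift of $\bar\pi_t$ that uses $\pi_{C,t}$ on the stopping classes. The reaching policies and the tie-breaking rules are arbitrary and may change with $t$.

\subsection{Convergence results}

Assumptions~\ref{as:2} and~\ref{as:3} are Assumptions A.1--A.3 and B.1 of \cite{YuH26}, except that we omit the surjectivity requirement on the functions in Assumption~\ref{as:2}(i). The next two statements are Theorems~3.1 and~3.2 of that paper.

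\begin{theorem}[Convergence to the optimal gain]\label{thm:gain}
For every finite MDP $\M$, under Assumptions~\ref{as:2} and~\ref{as:3}, $\bar Q_t\to\bar Q^*$ a.s. Moreover, $V_{\bar Q^*}=g^*$, and hence $g_t\to g^*$ a.s.
\end{theorem}

\begin{theorem}[Gain-optimality after finite time]\label{thm:policy}
Under the same assumptions, almost surely, $g_{\pi_t}=g^*$ for all sufficiently large $t$.
\end{theorem}

\begin{proof}[Proof sketch]
Phase~2 gives $r_{C,t}\to r^*_C$ and eventually good lifts (Lemma~\ref{lem:rvi}). The lower and upper limits $L\le U$ of $\bar Q_t$ then satisfy $L\ge FL$ and $U\le FU$ (Lemma~\ref{lem:limits}). Comparison with gains (Lemma~\ref{lem:compare}) yields $g^*\le V_L\le V_U\le g^*$, which forces convergence. The same comparison shows that every good lift of a policy greedy for the limit is gain-optimal.
\end{proof}

\section{Convergence proofs}\label{sec:proofs}

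\subsection{Supporting lemmas for Phase 2}\label{sec:phase2}

Fix a class $C$. For $x\in\R^I$ and $c\in[1,\infty]$, define
\[
(Gx)(s,a):=\sum_{s'}p(s'\mid s,a)v_x(s'),
\qquad
h_c(x):=r/c+Gx-x-f_c(x)\1,
\]
where $f_c(x):=f(cx)/c$ for finite $c$, and $r/\infty:=0$. Then $h_1$ is the mean update direction in \eqref{eq:rvi}, and $h_c(x)=h_1(cx)/c$ for finite $c$. The maps $h_c$ have a common Lipschitz constant and a common bound on the unit ball, and $h_c(x)$ is continuous in $c\in[1,\infty]$. Every entry of $Gx-Gx'$ lies between the smallest and largest entries of $x-x'$. In particular,
\begin{equation}\label{eq:G}
\spn(Gx-Gx')\le\spn(x-x'),\qquad G(x+y\1)=Gx+y\1\quad(y\in\R).
\end{equation}

The first lemma contains everything we need about the ODEs.

\begin{lemma}[Solutions bounded in the past]\label{lem:ode}
Let $c\in[1,\infty]$, let $x:(-\infty,0]\to\R^I$ be a bounded solution of $\dot x=h_c(x)$, and put $z:=x(0)$. Then $h_c(z)=0$. If $c=\infty$, then $z=0$.
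\end{lemma}

\begin{proof}
We first show that $x$ moves only along $\1$. The numbers $W:=\sup_u\spn(\dot x(u))$ and $B:=\sup_{u,u'}\spn(x(u)-x(u'))$ are finite. Put $b:=x+\dot x=r/c+Gx-f_c(x)\1$. Integrating $(e^ux)'=e^ub$ from $-\infty$ gives $x(u)=\int_0^\infty e^{-w}b(u-w)\,dw$, so
\[
\dot x(u)=\int_0^\infty e^{-w}\bigl(b(u)-b(u-w)\bigr)\,dw .
\]
By \eqref{eq:G}, $\spn(b(u)-b(u-w))\le\spn(x(u)-x(u-w))\le\min\{Ww,B\}$. Therefore
\[
W\le\int_0^\infty e^{-w}\min\{Ww,B\}\,dw .
\]
If $W>0$, the right side is strictly less than $\int_0^\infty e^{-w}Ww\,dw=W$. Hence $W=0$.

It follows that $x(u)=z+y(u)\1$ for a bounded real function $y$ with $y(0)=0$, and that $r/c+Gz-z=\lambda\1$ for some $\lambda\in\R$. By \eqref{eq:G}, the ODE reduces to
\[
\dot y=\psi(y),\qquad \psi(y):=\lambda-f_c(z+y\1).
\]

Suppose for this paragraph that $c=\infty$. Evaluating $Gz-z=\lambda\1$ at a largest and at a smallest entry of $z$ gives $\lambda=0$. Thus $v_z(s)\ge z(s,a)=\sum_{s'}p(s'\mid s,a)v_z(s')$ for all $(s,a)\in I$, so every successor of a minimizer of $v_z$ is again a minimizer. Since $\M_C$ is communicating, $v_z$ is constant, and $z=Gz$ is a multiple of $\1$.

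For finite and infinite $c$ alike, Assumption~\ref{as:2}(i) now shows that $\psi$ is decreasing. A solution of a scalar autonomous Lipschitz ODE is monotone. So if $\psi(0)>0$, then $y\le0$ and $\dot y\ge\psi(0)$ on all of $(-\infty,0]$, contradicting boundedness. The case $\psi(0)<0$ is symmetric. Hence $h_c(z)=\psi(0)\1=0$. If $c=\infty$, this says that $f_\infty(z)=0=f_\infty(0)$. As $z$ is a multiple of $\1$, strict monotonicity gives $z=0$.
\end{proof}

Next we check that all components advance at the same rate. Define the component clocks and their average by
\[
\tau_t(i):=\sum_{k<t}\beta_k(i),\qquad \sigma_t:=\frac1{|I|}\sum_{i\in I}\tau_t(i).
\]
Almost surely, $\sigma_t$ increases strictly to infinity and its increments tend to zero.

\begin{lemma}[A common clock]\label{lem:clock}
Almost surely, the following holds. Whenever $m_n\le t_n$, $m_n\to\infty$, and $\sigma_{t_n}-\sigma_{m_n}\to T<\infty$, we have $\Delta_n(i):=\tau_{t_n}(i)-\tau_{m_n}(i)\to T$ for every $i\in I$.
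\end{lemma}

\begin{proof}
Fix a sample path on which Assumption~\ref{as:2}(iii) holds for all rational $\delta>0$. Put $\Lambda_t:=\sum_{k<t}\alpha_k$, so that $\tau_t(i)=\Lambda_{\nu(t,i)}$. For large $t$ we have $\lfloor\eta t/2\rfloor<\nu(t,i)\le t$. Assumption~\ref{as:2}(ii) therefore gives a constant $K$ such that
\begin{equation}\label{eq:steps}
\tau_t(i)/\Lambda_t\to1,\qquad \alpha_t\le\alpha_{\nu(t,i)}\le K\alpha_t\quad\text{for large }t.
\end{equation}

Fix a rational $\delta>0$ and cut time into blocks $[k_q,k_{q+1})$, where $k_0:=0$ and $k_{q+1}:=N(k_q,\delta)$. Since $\alpha_t\to0$, as $q\to\infty$ we have
\[
\Lambda_{k_{q+1}}-\Lambda_{k_q}\to\delta,
\qquad
d_q(i):=D_\delta(k_q,i)=\tau_{k_{q+1}}(i)-\tau_{k_q}(i)+o(1).
\]
By \eqref{eq:steps}, the Ces\`aro means of $d_q(i)$ tend to $\delta$ for every $i$. The limit of $d_q(i)/d_q(j)$ exists by assumption, so it equals $1$ by the Stolz--Ces\`aro theorem. Also by \eqref{eq:steps}, each clock advances by at most $2K\delta$ on every late block. Hence the difference between the advances of two clocks on block $q$ tends to zero.

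Since $Y_t\neq\varnothing$, \eqref{eq:steps} gives $\sigma_{t+1}-\sigma_t\ge\alpha_t/|I|$ for large $t$, so $\Lambda_{t_n}-\Lambda_{m_n}$ is bounded. Thus $[m_n,t_n)$ consists of a bounded number of whole blocks and at most two partial blocks. It follows that $\limsup_n|\Delta_n(i)-\Delta_n(j)|\le4K\delta$. Let $\delta\downarrow0$, and note that the average of $\Delta_n(i)$ over $i$ tends to $T$.
\end{proof}

\begin{lemma}[Stability and convergence of Phase 2]\label{lem:rvi}
Almost surely, $\{Q_t\}$ is bounded, $r_{C,t}\to r^*_C$, and $\pi_{C,t}$ is gain-optimal for $\M_C$ for all sufficiently large $t$.
\end{lemma}

\begin{proof}
Put $c_t:=1+\max_{k\le t}\|Q_k\|$ and $c:=\lim_tc_t\in[1,\infty]$.

\smallskip\noindent\emph{Step 1: the noise is negligible at scale $c_t$.}
Write \eqref{eq:rvi} as
\[
Q_{t+1}(i)=Q_t(i)+\beta_t(i)\bigl(h_1(Q_t)(i)+c_t\,\xi_{t+1}(i)\bigr),
\]
with $\xi_{t+1}(i):=0$ for $i\notin Y_t$. Given $\F_t$, the variable $\xi_{t+1}(i)$ has mean zero and a second moment bounded by a constant. Moreover, $\sum_t\beta_t(i)^2\le\sum_n\alpha_n^2$. By (M), the tails $e_m(i):=\sum_{k\ge m}\beta_k(i)\xi_{k+1}(i)$ exist and tend to zero a.s. Fix a sample path on which this and Lemma~\ref{lem:clock} hold. Since $c_k$ is nondecreasing, summation by parts gives
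\[
\Bigl|\sum_{k=m}^{t-1}c_k\beta_k(i)\xi_{k+1}(i)\Bigr|\le2c_t\sup_{k\ge m}|e_k(i)|.
\]
Consequently, as $m\to\infty$, uniformly in $t\ge m$,
\begin{equation}\label{eq:sum}
\frac{Q_t(i)-Q_m(i)}{c_t}=\sum_{k=m}^{t-1}\beta_k(i)\,h_{c_t}(Q_k/c_t)(i)+o(1).
\end{equation}

\smallskip\noindent\emph{Step 2: every limit point of $Q_t/c_t$ is the endpoint of a bounded solution.}
Let $t_n\to\infty$ and $Q_{t_n}/c_{t_n}\to z$. For $u\le0$, define
\[
m_n(u):=\min\{k:\sigma_k\ge\sigma_{t_n}+u\},\qquad x_n(u):=Q_{m_n(u)}/c_{t_n}.
\]
Since $m_n(u)\le m_n(0)=t_n$, we have $\|x_n(u)\|\le1$ for all $u\le0$. For fixed $u$, we also have $m_n(u)\to\infty$ and $\sigma_{t_n}-\sigma_{m_n(u)}\to|u|$.

Let $\mu_{n,i}$ be the measure with mass $\beta_k(i)$ at $\sigma_k-\sigma_{t_n}$ for each $k<t_n$. By Lemma~\ref{lem:clock}, $\mu_{n,i}([u,0))\to|u|$. This convergence is locally uniform, because the functions of $u$ are monotone and the limit is continuous. Equation \eqref{eq:sum} becomes
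\begin{equation}\label{eq:int}
x_n(0)(i)-x_n(u)(i)=\int_{[u,0)}h_{c_{t_n}}(x_n(w))(i)\,\mu_{n,i}(dw)+o(1),
\end{equation}
locally uniformly in $u$. The integrands are bounded by a constant $K'$, so $\|x_n(u)-x_n(u')\|\le K'|u-u'|+o(1)$ locally uniformly. Pass to a subsequence that converges at every rational $u$. By the last bound, it converges locally uniformly to a Lipschitz function $x$, with $\|x(u)\|\le1$ and $x(0)=z$.

On $[u,0]$, the integrands in \eqref{eq:int} now converge uniformly to the continuous function $h_c(x(\cdot))(i)$, and the measures converge weakly to Lebesgue measure. Hence $x(0)-x(u)=\int_u^0h_c(x(w))\,dw$. By Lemma~\ref{lem:ode}, $h_c(z)=0$, and $z=0$ if $c=\infty$.

\smallskip\noindent\emph{Step 3: conclusion.}
If $c=\infty$, Step~2 shows that the bounded sequence $Q_t/c_t$ tends to $0$. But in this case $\|Q_t\|=c_t-1$ infinitely often, a contradiction. So $c<\infty$, the sequence $\{Q_t\}$ is bounded, and each of its limit points $Q$ satisfies $h_1(Q)=c\,h_c(Q/c)=0$.

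For such a $Q$ and any policy $\pi$ of $\M_C$, it follows that $v_Q\ge r_\pi-f(Q)\1+P_\pi v_Q$, with equality if $\pi$ is greedy for $Q$. Multiplying by $P^*_\pi$ gives $g_\pi\le f(Q)\1$, again with equality for greedy $\pi$. Thus $f(Q)=r^*_C$, and all policies greedy for $Q$ are gain-optimal. In particular, $f(Q_t)\to r^*_C$. Finally, a policy that is greedy for infinitely many $Q_t$ is greedy for some limit point. As there are finitely many policies, the last assertion follows.
\end{proof}

\subsection{Supporting lemmas for Phases 3 and 4}\label{sec:phase34}

The following deterministic lemma is the only link we need between $\bar\M$ and $\M$.

\begin{lemma}[Comparison with gains]\label{lem:compare}
Let $X\in\R^J$.
\begin{itemize}
\item[\rm(i)] If $X\ge FX$, then $V_X\ge g^*$.
\item[\rm(ii)] If $X\le FX$, then $V_X\le g_\pi$ for every good lift $\pi$ of a policy $\bar\pi$ greedy for $X$. In particular, $V_X\le g^*$.
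\end{itemize}
\end{lemma}

\begin{proof}
We first verify Bather's observation that each recurrent class $R$ of a policy $\pi$ lies in a class $C$. Take the largest $\ell$ with $R\subset\S_\ell$. On $R$, the policy uses only actions retained at level $\ell$. The set $R$ contains a state removed at that level, so, being closed under $\pi$, it meets a class $C$ of level $\ell$. Since $C$ is closed under the retained actions and $R$ is irreducible, $R\subset C$. It follows that $\pi$ uses only class-preserving pairs on $R$, and hence that $g_\pi\le r^*_C$ on $R$.

Write $V:=V_X$. Since $V$ is constant on each class, $(P_\pi V)(s)=V(s)$ whenever $(s,\pi(s))$ is class-preserving. Otherwise $(P_\pi V)(s)=(FX)(s,\pi(s))$.

(i) Let $\pi$ be any policy. If $(s,\pi(s))\in\cE$, then $V(s)\ge X(s,\pi(s))\ge(FX)(s,\pi(s))$. Hence $V\ge P_\pi V$. On a recurrent class $R\subset C$, we have $V\ge X(C)\ge r^*_C\ge g_\pi$. By \eqref{eq:harm}, $V\ge g_\pi$.

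(ii) If $(s,\pi(s))\in\cE$, then this is the pair chosen by $\bar\pi$ at $\phi(s)$, so $V(s)=X(s,\pi(s))\le(FX)(s,\pi(s))$. Hence $V\le P_\pi V$. Let $R\subset C$ be a recurrent class of $\pi$. If $\bar\pi$ chose an exit pair $(s^*,a^*)$ at $C$, the chain started in $R$ would reach $s^*$, and $\pi$ would use an exit pair on $R$. This is impossible, so $\bar\pi$ stops at $C$. As the lift is good, $V=X(C)\le r^*_C=g_\pi$ on $R$. The reversed form of \eqref{eq:harm} gives $V\le g_\pi$.
\end{proof}

\begin{lemma}[Upper and lower limits in Phase 3]\label{lem:limits}
Almost surely, the componentwise limits $U:=\limsup_t\bar Q_t$ and $L:=\liminf_t\bar Q_t$ are finite and satisfy $U\le FU$ and $L\ge FL$.
\end{lemma}

\begin{proof}
Almost surely, the stepsizes are eventually at most $1$. From then on, \eqref{eq:osp} is a convex combination, so $\|\bar Q_{t+1}\|\le\max\{\|\bar Q_t\|,\max_C|r_{C,t}|\}$. By Lemma~\ref{lem:rvi}, $\{\bar Q_t\}$ is therefore bounded a.s.

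Fix $j\in J$ and abbreviate $\bar\alpha_t:=\bar\alpha_t(j)$. Write the quantity after the brace in \eqref{eq:osp} as $(F\bar Q_t)(j)+\varepsilon_t+\omega_{t+1}$, as follows. For $j=C$, take $\varepsilon_t:=r_{C,t}-r^*_C\to0$ and $\omega_{t+1}:=0$. For $j\in\cE$, take $\varepsilon_t:=0$, and set $\omega_{t+1}:=0$ when $j$ is not selected. In both cases $\omega_{t+1}/(1+\|\bar Q_t\|)$ is bounded by $2$ and has conditional mean zero. By (M) with $\theta_t=\bar\alpha_t(1+\|\bar Q_t\|)$, the tails $e_t:=\sum_{k\ge t}\bar\alpha_k\omega_{k+1}$ exist and tend to zero a.s.

The sequence $q_t:=\bar Q_t(j)+e_t$ satisfies
\[
q_{t+1}=(1-\bar\alpha_t)\,q_t+\bar\alpha_t\bigl[(F\bar Q_t)(j)+\varepsilon_t+e_t\bigr].
\]
Let $\delta>0$. Since $F$ is monotone and continuous, the bracket eventually lies in the interval $[(FL)(j)-\delta,\,(FU)(j)+\delta]$. For large $t$, the distance from $q_{t+1}$ to this interval is then at most $1-\bar\alpha_t$ times that from $q_t$. This distance tends to zero, because $\sum_t\bar\alpha_t=\infty$. Letting $\delta\downarrow0$ completes the proof.
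\end{proof}

\subsection{Proofs of the main convergence results}

Fix a sample path on which Lemma~\ref{lem:limits} holds and Lemma~\ref{lem:rvi} holds for every class.

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Since $\bar Q^*=F\bar Q^*$, the two parts of Lemma~\ref{lem:compare} give $V_{\bar Q^*}=g^*$. Applied to $L$ and $U$, they give
\[
g^*\le V_L\le V_U\le g^*.
\]
By \eqref{eq:F}, $FX$ depends on $X$ only through $V_X$, so $FL=FU=F\bar Q^*=\bar Q^*$. Therefore
\[
\bar Q^*=FL\le L\le U\le FU=\bar Q^*.
\]
Thus $\bar Q_t\to\bar Q^*$ and $g_t=V_{\bar Q_t}\to g^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
A policy that is greedy for infinitely many $\bar Q_t$ is greedy for their limit $\bar Q^*$. There are finitely many policies, so $\bar\pi_t$ is greedy for $\bar Q^*$ for all large $t$. By Lemma~\ref{lem:rvi}, $\pi_t$ is a good lift of $\bar\pi_t$ for all large $t$. Lemma~\ref{lem:compare}(ii) then gives $g_{\pi_t}\ge V_{\bar Q^*}=g^*$.
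\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have reproved both convergence theorems for the base algorithm of \cite{YuH26}, including the stability and convergence of its learners, under the original asynchronous sampling conditions. The proof also shows what the hypotheses are for. The detailed stepsize and schedule conditions of Phase~2 serve only to produce the common clock of Lemma~\ref{lem:clock}. In Lemma~\ref{lem:ode}, communication is used only to show that the fixed points of $G$ are constant vectors.

The argument is qualitative. Like the original, it gives no bound on the time after which the policies are optimal. It also does not show that the Phase~2 iterates converge to a single point. The base algorithm does not need that property, but the second algorithm of \cite{YuH26} does, and obtains it under additional conditions from \cite[Thm.~3.2]{YWS25}. We have not treated the separate theorems of \cite{YuH26} on its second and third algorithms.

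\end{document}
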